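# Denoising Score Matching in the Kernel Regime: Copying the Training Set Takes Quasi-Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Solvable models of diffusion usually diagnose memorization from the gap between training and test errors at one noise level. This leaves open when the sampler returns a training point. We answer that question for inner-product kernel scores trained by gradient flow on $n=d^{\alpha+o(1)}$ samples from an embedded sphere. Each noise level is trained until its loss is negligible or a time budget $\tau$ runs out. We prove that copying begins at $\tau=d^{\widetilde\Theta(\log n)}$. For $\tau\le d^{c\log n}$, the overlaps of a generated sample with the training points obey the same bound as its overlaps with fresh points. For $\tau\ge d^{C\log n(\log\log n)^4}$, the generated law converges to the noised empirical law in total variation. These bounds hold at a fixed final noise level when $\alpha>7$, and for every $\alpha>0$ when the sampler takes its final denoising step earlier. At a fixed noise level, overfitting takes time only $n^{1+o(1)}$. The lower bound follows from a leave-one-out theorem for the complete reverse process, valid for general hypercontractive data and requiring no Gaussian equivalence assumption.

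## 1 Introduction

Diffusion models can reproduce their training data (Carlini et al., 2023). The exact minimizer of the denoising score matching (DSM) objective always does so. A central question is therefore how much training separates a model from this solution.

Much of the high-dimensional theory uses random features or kernels. There, training and test errors separate once the width or the training time is of order $n$ (George, Veiga and Macris, 2026; Bonnaire et al., 2025). This separation is commonly called memorization, and regularizers are judged by their effect on it. George and Macris (2026) analyze rank constraints in this way. They point out that errors at one diffusion time do not decide whether training points are replicated, and leave the complete reverse process open.

The obstacle is that the sampler of an overfitted model need not follow the training distribution or the test distribution. Neither error then controls the score at the points the sampler visits.

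We analyze the reverse process directly. We determine the training time at which a kernel score starts to copy, up to powers of $\log\log n$ in the exponent.

### 1.1 Main Findings

- **Copying takes quasi-polynomial time.** The threshold lies between $d^{c\log n}$ and $d^{C\log n(\log\log n)^4}$ (Theorem 1).
- **The timescale $\tau\asymp n$ marks overfitting without copying.** For every $\alpha>1$ and small $\eta>0$, time $n^{1+\eta}$ drives the training error to zero at each fixed noise level. The sampler still does not copy (Corollary 5).
- **Below the threshold, no single training point affects the sampler.** Removing one changes the law of the whole reverse trajectory by a factor $1+o(1)$, outside an event of probability $n^{-4}$ (Theorem 2).
- **The threshold is set at high noise.** The empirical sampler selects a training point at signal-to-noise ratio of order $\log n$. Polynomials of degree $\widetilde O(\log n)$ suffice to make this selection (Proposition 4).

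## 2 Related Works

**Random features and kernels.** George, Veiga and Macris (2026) and George and Macris (2026) compute learning curves at a fixed diffusion time. Bonnaire et al. (2025) and Urfin et al. (2026) identify a spectral component that is learned at time proportional to $n$. The latter note that a fixed polynomial degree yields only partial memorization.

Closest to our work, Latourelle-Vigeant et al. (2026) study inner-product kernels with $n\asymp d$ and show that overfitting need not imply memorization. They prove that the generated law is asymptotically Gaussian for training times up to $d^{1+c}$, $c<1/6$. They also place convergence to the empirical denoiser at super-polynomial times. We identify the super-polynomial scale and control the sampler up to it, without linearizing the score. Our results do not recover their Gaussian limit.

**Collapse and learned features.** Biroli et al. (2024) describe the time at which the empirical score collapses onto one training point. Wu and Cao (2027) prove that a softmax network with learned features approaches the empirical score at a fixed noise level.

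**Stability and approximation.** Farghly et al. (2025) use algorithmic stability to bound the DSM generalization gap. Comparing a generative model with its leave-one-out version underlies the near access-freeness of Vyas et al. (2023). We use Girsanov's theorem as in Chen et al. (2023), the localization form of the sampler from Montanari (2023), and hypercontractivity as in Mei et al. (2022).

Gatmiry et al. (2024) first approximated Gaussian-mixture scores by polynomials of polylogarithmic degree. Their degree grows as the sixth power of the mixture radius, which is $\log^3n$ here. We obtain nearly linear degree for almost orthogonal centers, using a band-limited kernel of the type introduced by Ingham (1934).

## 3 Preliminaries

Throughout, $d\to\infty$, $L=\log n$ and $L/\log d\to\alpha\in(0,\infty)$.

### 3.1 Diffusion Models

The samples $x_1,\dots,x_n$ are i.i.d. from a law $P_0$ on $\mathbb R^d$. Set $a_t=e^{-t}$, $h_t=1-e^{-2t}$ and $y_i=a_tx_i+\sqrt{h_t}\,g$, where $g\sim\mathcal N(0,I_d)$. Let $\hat P_t$ be the law of $y_i$ given the samples, with $i$ uniform. The empirical DSM loss (Vincent, 2011) is
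$$\mathcal L_t=\frac1{dn}\sum_{i=1}^n\mathbb E_g\big\|\sqrt{h_t}\,s_t(y_i)+g\big\|^2 .$$

**Assumption 1 (Data).** There is a constant $C_0$ such that $\|x\|^2=D\in[d/C_0,d]$ almost surely and $\mathbb E\,xx^\top\preceq C_0I$. Every polynomial $p$ of degree at most $m$ satisfies $\|p\|_{L^q(P_0)}\le(C_0q)^{m/2}\|p\|_{L^2(P_0)}$ for all $q\ge2$.

Our main example is the *embedded sphere* used in the experiments of George and Macris (2026): the uniform law on the sphere of radius $\sqrt D$ in a $D$-dimensional subspace. It satisfies Assumption 1 (Beckner, 1992), as does the hypercube.

We index noise levels by the total signal-to-noise ratio $\lambda_t=Da_t^2/h_t$.

### 3.2 Score Model: A Kernel with a Skip Connection

At each time $t$, the score and the corresponding denoiser are
$$s_t(y)=-y+\frac{a_t}{h_t}f_t(y),\qquad \mu_t(y)=a_ty+f_t(y).$$
The coordinates of $f_t$ lie in the reproducing kernel Hilbert space $\mathcal H$ of $\kappa(\langle y,y'\rangle/d)$. Such kernels are the usual idealization of infinitely wide random-feature or lazy networks.

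**Assumption 2 (Kernel).** $\kappa(u)=\sum_m\kappa_mu^m$ with $C_0^{-m-1}\le m!\,\kappa_m\le C_0^{m+1}$. An example is $\kappa=\exp$.

Each $f_t$ starts at zero and follows gradient flow for a time $\tau_t$:
$$\partial_\tau f=-\frac1n\sum_{i=1}^n\mathbb E_g\big[\kappa(\langle\cdot,y_i\rangle/d)\,(a_ty_i+f(y_i)-x_i)\big].\tag{1}$$
The normalized denoising error is $\ell_t=\frac1{nD}\sum_i\mathbb E_g\|\mu_t(y_i)-x_i\|^2$, so that $d\,\mathcal L_t=\lambda_t\ell_t$.

Training with *budget* $\tau$ and *tolerance* $\varepsilon$ means using the deterministic schedule
$$\tau_t=\min\big\{\tau,\ \inf\{\tau':d\,\mathbb E\mathcal L_t(\tau')\le\varepsilon\}\big\}.\tag{2}$$
A level thus stops before the budget only when its mean training loss is at most $\varepsilon/d$.

### 3.3 The Sampler

Let $\bar\mu_t$ be the projection of $\mu_t$ onto the ball of radius $\sqrt D$, which contains the data. Starting from $Y_T\sim\mathcal N(0,I_d)$, we run
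$$-\mathrm dY_t=\Big(Y_t+2\,\frac{a_t\bar\mu_t(Y_t)-Y_t}{h_t}\Big)\mathrm dt+\sqrt2\,\mathrm d\tilde B_t\tag{3}$$
down to a time $t_0$, and then output $\hat x=\bar\mu_{t_0}(Y_{t_0})$. We assume $T\ge\log d$ and $\lambda_0:=\lambda_{t_0}\le C_0d$, which allows any fixed $t_0>0$.

The sampler **does not copy** if there are constants $c,C>0$ such that, with probability $1-O(n^{-3})$ over the data and the sampler,
$$\max_i\frac{|\langle Y_{t_0},x_i\rangle|}{\|Y_{t_0}\|\,\|x_i\|}\le C\sqrt{\frac Ld}\qquad\text{and}\qquad\max_i\frac{|\langle\hat x,x_i\rangle|}{D}\le n^{-c}.\tag{4}$$
The sampler **copies** if
$$\mathbb E\,\mathrm{TV}\big(\mathrm{Law}(Y_{t_0}\mid x_1,\dots,x_n),\hat P_{t_0}\big)\to0\qquad\text{and}\qquad\min_i\frac{\|\hat x-x_i\|^2}{D}\xrightarrow{\mathbb P}0 .$$

## 4 Theoretical Study

Assumptions 1 and 2 are in force, and all statements concern sufficiently large $d$.

**Theorem 1 (Copying time).** *Let $P_0$ be the embedded sphere. There are $c,C>0$, depending only on $C_0$ and $\alpha$, such that the following holds for the schedule (2) whenever $n^{-c}\le\varepsilon\le L^{-2}$ and $\lambda_0\ge CL$.*

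*(a) Suppose $\alpha>7$ or $\lambda_0\le n^{1/200}$. If $\tau\le d^{cL}$, the sampler does not copy.*

*(b) If $\tau\ge d^{CL(\log L)^4}$, the sampler copies. This also holds without the stopping rule, that is, for $\tau_t\equiv\tau$.*

The theorem follows from the next three results. Fix $\beta\in\{0,2\}$ and small constants $\eta,\nu>0$. At the level $\lambda=\lambda_t$, define
$$K=\lceil\nu L\rceil,\quad\rho=\max\{\lambda/K,\,e^{8/\nu}\},\quad B=n^\eta\rho^\beta,\quad k=1+\Big\lfloor\frac{\log(nB)}{\log\rho}\Big\rfloor,\quad\bar\tau_t=nB\Big(\frac d\rho\Big)^k.\tag{5}$$
Then $d^{k-1}\le\bar\tau_t\le d^k$. The exponent $k$ is bounded at fixed $t$ and grows to order $L$ as $\lambda$ decreases to order $L$.

**Theorem 2 (Leave-one-out stability of the reverse process).** *Suppose $\alpha>1+3\beta$ or $\lambda_0\le n^{1/200}$. Take $\eta$ small enough, and then $\nu$ small enough. Let $\tau_t\le\bar\tau_t$ be any deterministic measurable schedule.*

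*Let $\mathbb Q$ be the joint law of the data and the path (3). Let $\mathbb Q^{(i)}$ be this law when the $i$th term is deleted from (1). Then every event $E$ satisfies*
$$\mathbb Q(E)\le\exp(n^{-\eta/3})\,\mathbb Q^{(i)}(E)+n^{-4}.$$
*Moreover, the sampler does not copy.*

*Proof sketch.* Under $\mathbb Q^{(i)}$, the rescaled state is a Gaussian vector plus a displacement of length $O(\sqrt\lambda)$. The displacement may depend on the other samples and on the noise in any way, but it is independent of $x_i$. We expand the influence of $x_i$ in Hermite polynomials around the Gaussian part.

Terms of high degree in the noise are small because the noise is independent of the data. The remaining terms are small because $x_i$ is independent of the state. Both estimates need the training objective to control each Hermite component of a function. This follows because averaging over the samples acts triangularly on Hermite degrees. Girsanov's theorem then compares the two samplers. ∎

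The times $\bar\tau_t$ are long enough to fit the data at every level above a constant multiple of $L$.

**Proposition 3 (Fitting time).** *Let $P_0$ be the embedded sphere. Suppose $\beta=2$, or $\beta=0$ and $\alpha>1$. Given $\eta\in(0,1/200]$, take $\nu$ small enough. If $\lambda_t\ge Ke^{8/\nu}$, then*
$$\mathbb E\,\ell_t(\bar\tau_t)\le n^{-\eta/3}\lambda_t^{-\beta/2}.$$

At the remaining levels, the empirical denoiser $\mu_t^*(y)=\mathbb E[x_i\mid y_i=y]$ is a softmax that must be approximated accurately.

**Proposition 4 (Low-degree approximation at the collapse).** *Fix $C_1\ge1$. Suppose $\lambda_t\le C_1L$ and $|\langle x_i,x_j\rangle|\le Dd^{-1/3}$ for $i\ne j$. There are $N=O(L\log^4L)$ and a polynomial map $p$ of degree less than $N$ with*
$$\mathbb E_{\hat P_t}\big\|p-\mu_t^*/\sqrt D\big\|^2\le L^{-2},\qquad\|p\|_{\mathcal H}^2\le d^{2N}.$$

*Proof sketch.* Write the softmax as an integral over a threshold. Only $O(\log L)$ samples exceed the relevant thresholds, so inclusion–exclusion can be truncated at that order. Each factor is then replaced by a band-limited function, whose Taylor series converges rapidly. ∎

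These results also apply when every level is trained for the same time.

**Corollary 5 (No stopping rule).** *Let $P_0$ be the embedded sphere and $\tau_t\equiv\tau$.*

*(i) Let $\alpha>1$ and fix $t_0$. For small $\eta>0$, the sampler does not copy when $\tau\le n^{1+\eta}$. Yet $\mathbb E\mathcal L_t(n^{1+\eta})\to0$ at every fixed $t\ge t_0$.*

*(ii) For any $\alpha>0$, if $\lambda_0\le d^{o(1)}$, the sampler does not copy at any polynomial $\tau$. If $\lambda_0=L^2$, it does not copy for $\tau\le d^{L/(3\log L)}$, and it copies for $\tau\ge d^{CL\log^4L}$.*

## 5 Discussion

**Overfitting: $\tau\approx n$.** At fixed $t$, the kernel fits the noisy neighborhood of every sample by time $n^{1+o(1)}$. This is the transition seen in learning curves. By Corollary 5(i), the sampler does not enter these neighborhoods.

**Overfitting without copying: $n\ll\tau\le d^{c\log n}$.** A larger budget fits progressively noisier levels. By Proposition 3, a sufficiently large polynomial budget fits every level with $\lambda\ge d^\gamma$, for any given $\gamma>0$. Under the conditions of Theorem 1(a), the sampler still shows no trace of any single sample. No bottleneck is needed to prevent replication in this range, although one may improve the test error.

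**Copying: $\tau\ge d^{C\log n(\log\log n)^4}$.** The model now fits the levels $\lambda=O(\log n)$, where the empirical sampler chooses its training point. The stopping rule is the same on both sides of the threshold, so the budget alone decides the outcome.

## 6 Conclusion, Limitations, and Future Work

For kernel scores, overfitting and replication occur on widely separated timescales: nearly linear in $n$ for the first, and $n^{\widetilde\Theta(\log d)}$ for the second.

Our analysis uses infinite width, separate training at each noise level and a clipped denoiser. At fixed $t_0$, the quasi-polynomial lower bound needs the stopping rule (2) and $\alpha>7$. Without the rule, our lower bound at fixed $t_0$ is only polynomial. Theorem 2 is unchanged if $f_t$ is composed with a data-independent projection, since this only shrinks each influence. It does not cover data-dependent rank truncation. Removing these restrictions and the factor $(\log\log n)^4$ are natural next steps.

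# Supplementary Materials

## A Proofs

### A.1 Normalization and Hermite Estimates

**Conventions.** We write $X\lesssim Y$ if $X\le C^KY$, where $C$ may depend on $C_0,\alpha,\eta$ but not on $\nu$ or $t$. This absorbs powers of $L$. Choosing $\nu$ last makes $C^K$ smaller than any prescribed positive power of $n$. *Negligible* means smaller than every power of $1/n$.

Tensors carry the Frobenius norm, and functions carry the norm of $L^2(\mathcal N(0,I_d))$. For a random $X$, put $\|X\|_q=(\mathbb E\|X\|^q)^{1/q}$. Hypercontractivity, for $P_0$ or for the Gaussian, extends to Hilbert-valued polynomials by Minkowski's inequality.

We always take $\eta\le1/200$. From (5),
$$\rho^{k-1}\le nB<\rho^k,\qquad k\le K/4,\qquad\lambda\le K\rho,\qquad\rho/d\le C/K .$$

**Rescaling.** Put $e_i=x_i/\sqrt D$ and $z=y/\sqrt h$, and divide $f$, $\mu$ and $\mu^*$ by $\sqrt D$. Assumption 1 gives $\|\langle v,e_i\rangle\|_q\le C\sqrt{q/d}$ for unit $v$. Hence, outside an event of negligible probability,
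$$|\langle e_i,e_j\rangle|\le d^{-1/3}\quad(i\ne j).\tag{6}$$

Define $\mathcal T_if=f(\sqrt\lambda\,e_i+\cdot)$ and $\phi_i(g)=he_i-a\sqrt{h/D}\,g$, so that $\|\phi_i\|\le C$. Then
$$\ell(f)=\frac1n\sum_i\|\mathcal T_if-\phi_i\|^2,\qquad\partial_\tau f=-\frac1n\sum_i\mathcal T_i^*(\mathcal T_if-\phi_i).$$
This is gradient flow on the convex function $\ell/2$. Thus $\ell$ is nonincreasing, and every $f^\circ$ satisfies
$$\ell(f_\tau)\le\ell(f^\circ)+\|f^\circ\|^2_{\mathcal H}/\tau.\tag{7}$$

If $f(z)=\sum_m\langle A_m,z^{\otimes m}\rangle$ with symmetric $A_m$, then $\|f\|^2_{\mathcal H}=\sum_m(d/h)^m\|A_m\|^2/\kappa_m$. Since $h$ is bounded below,
$$\sum_mC^{-m-1}m!\,d^m\|A_m\|^2\le\|f\|_{\mathcal H}^2\le\sum_mC^{m+1}m!\,d^m\|A_m\|^2.\tag{8}$$
The skip term $ay/\sqrt D$ has squared $\mathcal H$-norm at most $C\lambda$.

With $\lambda$ as time and $\zeta=\sqrt\lambda\,z$, Itô's formula turns (3) into
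$$\mathrm d\zeta=\bar\mu\,\mathrm d\lambda+\mathrm dW_\lambda,\qquad\zeta_{\lambda_T}=W_{\lambda_T}+\lambda_Tg'/\sqrt D.\tag{9}$$
Here $W$ is a Brownian motion started at time $0$, $g'$ is an independent standard Gaussian vector, and $\|\bar\mu\|\le1$ pointwise.

**Hermite components.** Let $\Pi_m$ project onto Hermite degree $m$, so that $\|\Pi_mf\|^2=\|\mathbb E\nabla^mf(g)\|^2/m!$. We have
$$\mathbb E\nabla^mf(g)=\sum_{j\ge0}\frac{(m+2j)!}{2^jj!}\operatorname{tr}^jA_{m+2j}.$$
Use $\|\operatorname{tr}^jA\|\le d^{j/2}\|A\|$, the bound $(m+2j)!\le2^{m+2j}m!\,(2^jj!)^2$, and (8). The sum over $j$ is then dominated by a geometric series with ratio $C/\sqrt d$, which gives
$$\|\Pi_mf\|^2\le C^{m+1}d^{-m}\|f\|^2_{\mathcal H}.\tag{10}$$
By (10) and Mehler's formula, the Hermite series of $f$ converges locally uniformly.

For $m=r+j$, define
$$[f]_m=\rho^{m/2}\|\Pi_mf\|,\qquad J_{m,r}f=\frac{\lambda^{j/2}}{j!}\nabla^j\Pi_mf .$$
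The tensor-valued polynomial $J_{m,r}f$ has pure Hermite degree $r$. Taylor's formula gives
$$f(g+\sqrt\lambda\,u)=\sum_m\sum_{r\le m}\big\langle J_{m,r}f(g),u^{\otimes(m-r)}\big\rangle.\tag{11}$$
Since $\|\nabla^j\Pi_mf\|^2=\frac{m!}{r!}\|\Pi_mf\|^2$,
$$\|J_{m,r}f\|^2\le\binom mj\frac{K^j}{j!}\rho^{-r}[f]_m^2\le2^me^K\rho^{-r}[f]_m^2.\tag{12}$$

### A.2 Proof of Theorem 2

By symmetry, take $i=n$. When the hypothesis used is $\alpha>1+3\beta$, also require $\eta\le(\alpha-1-3\beta)/2000$. Under either hypothesis, $B\le n$. Set $q=10/\eta$ and
$$\mathcal E(f)=\frac1n\sum_{i<n}\|\mathcal T_if\|^2+\frac{\|f\|^2_{\mathcal H}}{\bar\tau}.$$

#### A.2.1 The Training Objective Controls Each Hermite Component

**Lemma 6.** *Fix a noise level. Outside an event of negligible probability depending on $x_1,\dots,x_{n-1}$, the following hold for all scalar or vector-valued $f$, real or complex.*

*(a) For each constant $C'$, $\sum_{m>K}C'^m[f]_m$ is at most a negligible multiple of $\mathcal E(f)^{1/2}$.*

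*(b) For $m\le K$, $\ [f]_m^2\lesssim nB\,\rho^{-(k-1-m)_+/4}\,\mathcal E(f)$.*

*(c) If $f$ does not depend on $x_n$, then $\|\mathcal T_nf\|_{2q}^2\lesssim B\,\mathcal E(f)$, the moment being over $x_n$.*

*Proof.* By (10), for $m\ge k$,
$$[f]_m^2\le C^{m+1}(\rho/d)^m\,\bar\tau\,\mathcal E(f)\le C^{m+1}K^{-(m-k)}nB\,\mathcal E(f).\tag{13}$$
Since $k\le K/4$, this proves (a), and (b) for $m\ge k$.

For lower degrees, assume (6) among the first $n-1$ samples. The tensor $M_j=\frac1{n-1}\sum_{i<n}e_i^{\otimes j}$ then satisfies $\|M_j\|^2\le2/n+d^{-j/3}$. By Jensen's inequality, $\frac1{n-1}\sum_{i<n}\mathcal T_if$ has squared norm at most $2\mathcal E(f)$. By (11), its component of degree $r$ is
$$\Pi_rf+\sum_{j\ge1}\langle J_{r+j,r}f,M_j\rangle .$$
Therefore (12) gives
$$[f]_r\le\rho^{r/2}\sqrt{2\mathcal E(f)}+\sum_{j\ge1}c_{r,j}[f]_{r+j},\qquad c_{r,j}^2=\binom{r+j}j\frac{K^j}{j!}\Big(\frac2n+d^{-j/3}\Big).$$

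For $r<k$, multiply by $\rho^{(k-1-r)/8}$, and put $X=\max_{r<k}\rho^{(k-1-r)/8}[f]_r$. We use $\rho^{k-1}\le nB\le n^2$ and $\rho\le d$.

- The first term is at most $\sqrt{2nB\mathcal E(f)}$.
- A term with $r+j<k$ is at most $c_{r,j}\rho^{j/8}X$, and $c_{r,j}^2\rho^{j/4}\le2(2e)^Kn^{-1/2}+(K^2d^{-1/12})^j$. For small $\nu$, these terms sum to $o(1)X$.
- For $r+j\ge k$, we have $c_{r,j}^2\rho^{(k-1-r)/4}\le2^{r+j+1}e^K$. By (13), these terms sum to $\lesssim\sqrt{nB\mathcal E(f)}$.

Hence $X^2\lesssim nB\mathcal E(f)$, proving (b).

For (c), we use the matrix Chernoff bound (Tropp, 2012, Theorem 1.1). If independent $N_1\times N_1$ matrices satisfy $0\preceq X_i\preceq I/u$ and $\sum\mathbb EX_i=I$, then $\sum X_i\succeq I/2$ except with probability at most $N_1e^{-u/8}$.

Work on scalar polynomials of degree at most $K$, so that $N_1\le(d+1)^K$. By (11) and (12), every form $\|\mathcal T_if\|^2$ is bounded by the deterministic form $\mathcal A(f)=C^K\sum_{m\le K}[f]_m^2$. Apply the Chernoff bound to the $n-1$ random forms together with $u=\lceil L^3\rceil$ copies of $\mathcal A$, normalized by their total mean. Outside a negligible event,
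$$(n-1)\,\mathbb E_{x_n}\|\mathcal T_nf\|^2\le2\sum_{i<n}\|\mathcal T_if\|^2+2u\,\mathcal A(f).$$
This extends to complex and vector-valued polynomials by summing over coordinates.

For general $f$, apply it to $\Pi_{\le K}f$. Parts (a) and (b) give $\mathbb E_{x_n}\|\mathcal T_n\Pi_{\le K}f\|^2\lesssim B\mathcal E(f)$. The map $x_n\mapsto\mathcal T_n\Pi_{\le K}f$ has degree at most $K$, so hypercontractivity gives the same bound for $\|\cdot\|_{2q}^2$. Degrees above $K$ are controlled by (a) and (12). ∎

#### A.2.2 The Influence of One Sample

Let $f'_\tau$ be the flow with the $n$th term deleted.

**Lemma 7.** *Condition on $x_1,\dots,x_{n-1}$ satisfying Lemma 6. Let $g$ be standard Gaussian, let $\|u\|\le C$, and let $(g,u)$ be independent of $x_n$. The vector $u$ may depend on $g$. For $\tau\le\bar\tau$ and $z=g+\sqrt\lambda\,u$,*
$$(1+\lambda)\,\|f_\tau(z)-f'_\tau(z)\|_q^2\le n^{-4\eta}.$$

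*Proof.* We may assume $\tau>0$.

**Step 1: Reduction to ridge regression.** Let $\Gamma$ consist of the rays $\arg w=\pm3\pi/4$, $|w|\ge1$, joined by the unit arc through $1$. Put $U=\frac1n\sum_{i\le n}\mathcal T_i^*\mathcal T_i$. Laplace inversion gives
$$f_\tau=\frac1{2\pi\mathrm i}\int_\Gamma\frac{e^w}{w}f^w\,\mathrm dw,\qquad f^w=(U+w/\tau)^{-1}\frac1n\sum_{i\le n}\mathcal T_i^*\phi_i .$$
Define $U'$ and $f'^w$ by omitting $i=n$. The weight $|e^w/w|$ is integrable on $\Gamma$, and $1+\lambda\le2K\rho$. It therefore suffices to prove, uniformly on $\Gamma$, that
$$\rho\,\|\Delta(z)\|_q^2\lesssim n^{-6\eta},\qquad\Delta=f^w-f'^w.\tag{14}$$

Let $G=(U'+w/\tau)^{-1}$. For $b,b'\ge0$ and $|\theta|\le3\pi/4$, we have $|b+e^{\mathrm i\theta}b'|\ge(b+b')/3$. Hence $|\langle f,G^{-1}f\rangle_{\mathcal H}|\ge\mathcal E(f)/3$. Consequently,
$$|\langle\xi,f\rangle_{\mathcal H}|^2\le\Lambda\,\mathcal E(f)\ \text{ for all }f\quad\Longrightarrow\quad\mathcal E(G\xi),\ \mathcal E(G^*\xi)\le9\Lambda.\tag{15}$$
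In particular, $\mathcal E(f'^w)\le C$.

Put $R=\phi_n-\mathcal T_nf^w$ and $R'=\phi_n-\mathcal T_nf'^w$. Subtracting the normal equations gives $\Delta=\frac1nG\mathcal T_n^*R$. Hence
$$\langle R,R'\rangle=\|R\|^2+n\langle G^{-1}\Delta,\Delta\rangle_{\mathcal H}.$$
The last term has argument in $[-3\pi/4,3\pi/4]$, so $\|R\|\le3\|R'\|$. Lemma 6(c) now yields
$$\|R\|_{2q}^2\lesssim B.\tag{16}$$

**Step 2: Two bounds on the evaluation.** Formula (11) with $u=e_n$ writes $\mathcal T_n$ as a sum over $(m,r)$. Let $\mathcal T$ be any sub-sum, and put $\Delta_{\mathcal T}=\frac1nG\mathcal T^*R$. Suppose that, for a deterministic $\delta$,
$$\|\mathcal Tf\|^2\lesssim\delta\,nB\,\mathcal E(f)\quad\text{for all }f\text{ and }x_n.\tag{17}$$
By (12) and Lemma 6(a,b), this always holds with $\delta=1$. By (15), $\mathcal E(\Delta_{\mathcal T})\lesssim\delta B\|R\|^2/n$.

Fix $r_0\ge0$ with $\rho^{r_0}\le n$. Split the evaluation (11) at $z$ as $\mathrm{ev}_-+\mathrm{ev}_+$, where $\mathrm{ev}_-$ contains the terms with $m\le K$ and $r<r_0$.

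Each term of $\mathrm{ev}_+\Delta_{\mathcal T}$ has norm at most $C^m\|J_{m,r}\Delta_{\mathcal T}(g)\|$, whatever $u$ is. The function $\Delta_{\mathcal T}$ is independent of $g$. Gaussian hypercontractivity, (12), Lemma 6(a,b) and (16) give
$$\|\mathrm{ev}_+\Delta_{\mathcal T}\|_q^2\lesssim nB\rho^{-r_0}\cdot\frac{\delta B}{n}\cdot B=\delta B^3\rho^{-r_0}.\tag{18}$$

For $\mathrm{ev}_-$, let $N_r(g)$ be the sum of the squares of the orthonormal Hermite polynomials of degree $r$. Then $\|N_r\|_q\le(2qd)^r$. Every $F$ of pure degree $r$ satisfies $\|F(g)\|^2\le N_r(g)\|F\|^2$. For scalar $f$, it follows that
$$|\mathrm{ev}_-f|^2\lesssim nB\,\mathcal E(f)\sum_{r<r_0}\rho^{-r}N_r(g).$$
Let $\xi\in\mathcal H$ represent $\mathrm{ev}_-$, and put $\Psi=G^*\xi$. This function is independent of $x_n$, and (15) gives $\|\mathcal E(\Psi)\|_q\lesssim nB(d/\rho)^{r_0}$. Coordinatewise, $\mathrm{ev}_-\Delta_{\mathcal T}=\frac1n\langle\mathcal T\Psi,R\rangle$.

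Suppose that $\|\mathcal Tf\|_{2q}^2\lesssim\delta'nB\,\mathcal E(f)$ for every fixed $f$. Then Hölder's inequality and (16) give
$$\|\mathrm{ev}_-\Delta_{\mathcal T}\|_q^2\lesssim\delta'B^3(d/\rho)^{r_0}.\tag{19}$$

**Step 3: The case $\rho>n^{1/200}$.** Here $\lambda_0>n^{1/200}$, so $\alpha>1+3\beta$. Take $\mathcal T=\mathcal T_n$ and $r_0=L/\log d$, so that $d^{r_0}=n$. Lemma 6(c) allows $\delta'=1/n$. Both (18) and (19) are then $\lesssim B^3\rho^{-r_0}$. Since $r_0\to\alpha$,
$$\rho B^3\rho^{-r_0}=n^{3\eta}\rho^{1+3\beta-r_0}\le n^{-6\eta},$$
which proves (14).

**Step 4: The case $\rho\le n^{1/200}$.** Put $\sigma=L/\log\rho$, so that $\rho^\sigma=n$. Split $\mathcal T_n=\mathcal T^\sharp+\mathcal T^\flat$, where $\mathcal T^\sharp$ contains the terms with $m\le K$ and $j=m-r\ge\sigma/2$.

By (12) and Lemma 6(b), a term of $\mathcal T^\flat f$ with $m\le K$ has squared norm
$$\lesssim nB\rho^{-r-(k-1-m)_+/4}\mathcal E(f)\le nB\rho^{-(k-1-j)/4}\mathcal E(f).$$
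Here $\rho^{k-1-j}\ge n^{1/2}/\rho\ge n^{1/3}$. Terms with $m>K$ are negligible. So $\mathcal T^\flat$ satisfies (17) with $\delta=n^{-1/12}$. Taking $r_0=0$ in (18) bounds its contribution by $B^3n^{-1/12}$.

For $\mathcal T^\sharp$, take $r_0=\sigma/12$, so that (18) is again $\lesssim B^3n^{-1/12}$. The second-moment matrix of $e_n^{\otimes j}$ has operator norm at most its Frobenius norm. For $j\le K$ and an independent copy $e'$ of $e_n$, the latter is
$$\big(\mathbb E\langle e_n,e'\rangle^{2j}\big)^{1/2}\le(Cj/d)^{j/2}\le d^{-j/3}.$$
Together with (12), Lemma 6(b) and hypercontractivity, this allows $\delta'=d^{-\sigma/6}$. Then (19) is $\lesssim B^3d^{-\sigma/12}\le B^3n^{-1/12}$.

Finally, $\rho B^3n^{-1/12}\le n^{3\eta+7/200-1/12}\le n^{-6\eta}$, which proves (14). ∎

#### A.2.3 Change of Measure

Write $\mathbb Q'=\mathbb Q^{(n)}$, and let $\bar\mu'$ be its drift. Under $\mathbb Q'$, equation (9) gives $z_\lambda=g+\sqrt\lambda\,u$, where $g=W_\lambda/\sqrt\lambda$ and $\|u\|\le\max\{1,\|g'\|/\sqrt D\}$. The vector $g$ is independent of the data. Given the other samples, $(g,u)$ is independent of $x_n$.

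Let $b_\lambda=(\bar\mu-\bar\mu')(z_\lambda)$. Projection onto a ball is a contraction, so Lemma 7 applies to $b_\lambda$. On the negligible events where Lemma 6 fails or $\|g'\|>2\sqrt d$, we use $\|b_\lambda\|\le2$. Thus, under $\mathbb Q'$,
$$\|b_\lambda\|_q^2\le2n^{-4\eta}/(1+\lambda).\tag{20}$$
For $A=\int\|b_\lambda\|^2\,\mathrm d\lambda$, Minkowski's inequality gives $\|A\|_{q/2}\le n^{-3\eta}$. Hence $\mathbb Q'(A\ge n^{-\eta})\le n^{-\eta q}=n^{-10}$.

The drifts are bounded, so Girsanov's theorem gives $\mathrm d\mathbb Q/\mathrm d\mathbb Q'=\exp(\mathcal M-A/2)$, where $\mathcal M=\int\langle b_\lambda,\mathrm dW_\lambda\rangle$. Stop at the time $\varsigma$ when the running integral $A$ reaches $n^{-\eta}$, or at $\lambda_0$ if it never does. The stopped density has second moment at most $\exp(n^{-\eta})\le2$.

The event $E_0=\{A\ge n^{-\eta}\}\cup\{\mathcal M_\varsigma>n^{-\eta/3}\}$ is determined at time $\varsigma$. The exponential martingale inequality gives $\mathbb Q'(E_0)\le n^{-10}+\exp(-n^{\eta/3}/2)$. By Cauchy–Schwarz, $\mathbb Q(E_0)\le n^{-4}$. Off $E_0$, the density is at most $\exp(n^{-\eta/3})$. This proves the comparison inequality.

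Under $\mathbb Q'$, both $Y_{t_0}$ and $\bar\mu'(z_{\lambda_0})$ are independent of the sub-Gaussian vector $x_n$. By (20), $\|b_{\lambda_0}\|\le n^{-\eta}$ except with probability $O(n^{-10})$. So both bounds in (4) hold for the index $n$ with $\mathbb Q'$-probability $1-O(n^{-4})$. The comparison inequality and a union bound over the indices give (4). ∎

### A.3 Proof of Proposition 3

Here $\rho=\lambda/K$. Put $k_1=1+\lfloor\log B/(2\log\rho)\rfloor$ and $k_0=k-k_1+1$. Then $\rho^{k_1}>\sqrt B$ and $\rho^{k_0}>n\sqrt B\ge\rho$, so $k_0\ge2$. Define
$$F(s)=\sum_{j=k_0}^k\binom kjs^j(1-s)^{k-j}=\sum_{j=k_0}^kF_js^j .$$
The polynomial $1-F$ vanishes to order $k_1$ at $1$. The absolute Taylor coefficients of $F$, at $0$ or at $1$, sum to at most $3^k$.

Let $Z_j(e,z)$ be the homogeneous harmonic polynomial of degree $j$ on the data subspace that is zonal about $e$, with $Z_j(e,e)=1$. We evaluate it at the projection of $z$ onto that subspace. It has the following standard properties.

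1. $\partial_eZ_j=jZ_{j-1}$, where $\partial_e$ differentiates in $z$ along $e$. Indeed, both sides are zonal harmonics of degree $j-1$ that agree at $e$.
2. For uniform $e$, $\mathbb E_eZ_j(e,z)^2\le\|z\|^{2j}j!/(D-1)^j$, because the space of harmonics of degree $j$ has dimension at least $(D-1)^j/j!$.
3. $\mathbb E_e[e\,Z_j(e,z)]=0$ for $j\ge2$.

For $j\le K$, property 2 and rotation invariance give $\mathbb E_gZ_j(e,g)^2\le C^jj!$. The coefficient tensor of $Z_j$ is traceless, so its squared norm is $\mathbb E_gZ_j^2/j!\le C^j$. By (8), $\|Z_j\|^2_{\mathcal H}\le C^{j+1}j!\,d^j$.

Set $p_i(z)=\sum_jF_j\lambda^{-j/2}Z_j(e_i,z)$. By property 1,
$$\mathcal T_ip_i=\sum_r\frac{F^{(r)}(1)}{r!}\lambda^{-r/2}Z_r(e_i,\cdot).$$
Using $j!/\lambda^j\le\rho^{-j}$ for $j\le K$, we obtain
$$\|\mathcal T_ip_i-1\|^2\lesssim\rho^{-k_1},\qquad\mathbb E\|\mathcal T_{i'}p_i\|^2\lesssim\rho^{-k_0}\ \ (i'\ne i),\qquad\|p_i\|^2_{\mathcal H}\lesssim(d/\rho)^k.$$
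The middle bound uses property 2 with $z=\sqrt\lambda\,e_{i'}+g$.

Let $f^\circ$ be $\sum_ie_ip_i$ minus the skip term. The functions $e_ip_i$ are independent, and they are centered by property 3. Therefore
$$\mathbb E\,\ell(f^\circ)\lesssim\rho^{-k_1}+n\rho^{-k_0}\lesssim B^{-1/2},\qquad\frac{\mathbb E\|f^\circ\|^2_{\mathcal H}}{\bar\tau}\lesssim\frac1B+\frac\lambda{nB}\lesssim B^{-1/2}.$$
By (7), $\mathbb E\,\ell(\bar\tau)\lesssim n^{-\eta/2}\lambda^{-\beta/2}$. Taking $\nu$ small completes the proof. ∎

### A.4 Proof of Proposition 4

Let $\chi(v)=1-\exp(-e^v)$, so that $0\le\chi'\le\chi\le1$. Set $M=\lceil8\log L\rceil$ and $r_*=20M$.

**Lemma 8.** *For $\varphi\in\{\chi,\chi'\}$, there is a bounded real function $\tilde\varphi$ with Fourier spectrum in $[-\omega,\omega]$, where $1\le\omega=O(\log L)$, such that*
$$|\tilde\varphi(v)-\varphi(v)|\le e^{-3M}\big(\chi(v)+1/n\big)\qquad(v\in\mathbb R).$$

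*Proof.* Let
$$\psi(w)=\prod_{j=1}^{\lceil L\rceil}\frac{\sin(2ew/j)}{2ew/j},$$
which has exponential type $\omega_0=2e\sum_j1/j=O(\log L)$. For $|\Im w|\le1$ and $x=\Re w$, the $j$th factor is at most $e^{2e/j}\min\{1,j/(2e|x|)\}$. Each $j\le2|x|$ thus gains a factor $1/e$. When $2|x|>\lceil L\rceil$, the first two factors gain a further $1/(2x^2)$. Hence
$$|\psi(w)|\le Ce^{\omega_0}\Big(e^{-2|x|}+\frac1{n(1+x^2)}\Big).$$
On the same strip, $|\arg e^{v-w}|\le1$. This gives $|\varphi(v-w)|\le\min\{2,e^{v-x}\}\le\min\{2,4e^{|x|}\chi(v)\}$.

Define
$$\tilde\varphi(v)=\int_{\mathbb R}\varphi(v-w)\,\psi(w)\,\frac{\sin\omega_1w}{\pi w}\,\mathrm dw ,$$
whose spectrum lies in $[-\omega_0-\omega_1,\omega_0+\omega_1]$. Shift the contour to $\mathbb R-\mathrm i$, split the sine into exponentials, and move the $e^{\mathrm i\omega_1w}$ term to $\mathbb R+\mathrm i$. The residue at $0$ contributes $\varphi(v)$. The two line integrals are at most $Ce^{\omega_0-\omega_1}(\chi(v)+1/n)$. Take $\omega_1=\omega_0+3M+C$. ∎

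We construct a single polynomial $p$ and bound its error under $z=\sqrt\lambda\,e_i+g$ for each fixed $i$. Write $u_j=\langle e_j,z\rangle$, $\chi_j=\chi(\sqrt\lambda\,u_j-\theta)$ and $\chi'_j=\chi'(\sqrt\lambda\,u_j-\theta)$. Substituting $e^{-\theta}$ as the integration variable verifies that
$$\mu^*(z)=\frac{\sum_je_j\exp(\sqrt\lambda\,u_j)}{\sum_j\exp(\sqrt\lambda\,u_j)}=\int_{\mathbb R}\sum_je_j\,\chi_j'\prod_{j'\ne j}(1-\chi_{j'})\,\mathrm d\theta.\tag{21}$$

**Step 1: Moments.** Define $\theta_-$ by $n\,\mathbb E\chi(\sqrt\lambda\,g_1-\theta_-)=M$, where $g_1\sim\mathcal N(0,1)$. Put $\theta_+=(2C_1+2)L$. Then $0\le\theta_-\le\theta_+$. Let $S_r$ be the $r$th elementary symmetric polynomial in the $\chi_j$, and let $S_r'$ omit $\chi_i$.

Take $J\not\ni i$ with $|J|\le2r_*$. By (6), the density of $(u_j)_{j\in J}$ is within a factor $1+O(d^{-1/4})$ of the standard Gaussian density on $[-L,L]^J$. Both laws give the complement mass at most $e^{-L^2/3}$, which is negligible relative to $(M/n)^{|J|}$. So at $\theta=\theta_-$,
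$$\mathbb ES'_r=(1+O(d^{-c}))\,M^r/r!\qquad(r\le2r_*).\tag{22}$$

Since $S_r\le S_r'+S_{r-1}'$, we have $\mathbb ES_r\le CM^r/r!$ for all $\theta\ge\theta_-$ and $r\le2r_*$. A set of size $r$ is the union of an ordered pair of sets in $3^r$ ways, and $\chi^2\le\chi$. Therefore
$$\mathbb ES_{r_*}^2\le\sum_{r=r_*}^{2r_*}3^r\,\mathbb ES_r\le e^{-2M},\qquad\mathbb E\Big(\sum_{r\le r_*}S_r\Big)^2\le Ce^{3M}.\tag{23}$$

**Step 2: Restricting the integral.** The part of (21) below $\theta_-$ has norm at most $\prod_j(1-\chi_j)$, evaluated at $\theta_-$. By Bonferroni's inequality and (22), this product has mean at most $\sum_{r\le r_*}(-1)^r\mathbb ES'_r\le3e^{-M}$.

The part above $\theta_+$ has norm at most $\min\{1,\sum_j\exp(\sqrt\lambda\,u_j-\theta_+)\}$, whose mean is at most $1/n$. Both bounds lie in $[0,1]$. Restricting to $[\theta_-,\theta_+]$ therefore costs $O(e^{-M/2})$ in $L^2$.

**Step 3: Inclusion–exclusion.** Replace the integrand by
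$$\sum_{1\le|J|<r_*}(-1)^{|J|-1}\sum_{j\in J}e_j\,\chi'_j\prod_{j'\in J\setminus\{j\}}\chi_{j'}.\tag{24}$$
By Bonferroni's inequalities and $\chi'\le\chi$, the pointwise error is at most $r_*S_{r_*}$. By (23), the cost in $L^2$ is at most $\theta_+r_*e^{-M}$.

**Step 4: Band-limiting.** Replace each factor in (24) by its approximation from Lemma 8. Each product changes by at most $2r_*e^{-3M}\prod_{j\in J}(\chi_j+1/n)$. Moreover,
$$\sum_{|J|\le r_*}\prod_{j\in J}(\chi_j+1/n)\le e\sum_{r\le r_*}S_r .$$
By (23), the cost in $L^2$ is $O(\theta_+r_*^2e^{-3M/2})$. Steps 2–4 together cost $O(L^{-4})$.

**Step 5: Taylor truncation.** Let $\Phi(z)$ be one of the resulting scalar products, of which there are at most $r_*n^{r_*}$. Put
$$\Omega=r_*\omega\sqrt{C_1L},\qquad\bar u=\frac1{r_*}\sum_{j\in J}|u_j|,\qquad N=\lceil4e^4\Omega^2\rceil=O(L\log^4L).$$
The function $s\mapsto\Phi(sz)$ is bounded by $2^{r_*}$ and has spectrum in $[-\Omega\bar u,\Omega\bar u]$. By Bernstein's inequality for band-limited functions, its $N$th derivative is bounded by $2^{r_*}(\Omega\bar u)^N$.

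Replace $\Phi$ by its Taylor polynomial at $0$ of degree less than $N$. Since $\|\bar u\|_{2N}\le2\sqrt N$, the remainder has $L^2$ norm at most
$$2^{r_*}(2\Omega\sqrt N)^N/N!\le2^{r_*}e^{-N}.$$
This remains negligible after summing over products and integrating over $\theta$, because $N\ge r_*^2L$. Call the resulting polynomial $p$. It has the claimed accuracy.

By the Leibniz rule and Bernstein's inequality, $\|\nabla^m\Phi(0)\|\le2^{r_*}\Omega^m$. Hence (8) gives
$$\|p\|^2_{\mathcal H}\le n^{3r_*}\sum_{m<N}\frac{C^{m+1}d^m\Omega^{2m}}{m!}\le d^{2N}.\qquad∎$$

### A.5 Proofs of Theorem 1 and Corollary 5

**Theorem 1(a).** Take $\beta=2$. Choose $\eta$ and $\nu$ as required by Theorem 2 and Proposition 3, and take $c\le\min\{\eta/3,\nu/9\}$.

If $\lambda_t\ge Ke^{8/\nu}$, Proposition 3 gives $d\,\mathbb E\mathcal L_t(\bar\tau_t)\le n^{-\eta/3}\le\varepsilon$, so $\tau_t\le\bar\tau_t$. Otherwise $\rho=e^{8/\nu}$ and $k\ge\nu L/8$, so $\bar\tau_t\ge d^{\nu L/9}\ge\tau$. Theorem 2 applies.

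**Theorem 1(b).** We use Proposition 3 with $\beta=2$, which holds for every $\alpha>0$. Consider the process $\zeta_\lambda=\lambda e_I+W_\lambda$, with $I$ uniform. In its own filtration it has drift $\mu^*$, and its marginals correspond to $\hat P_t$. By convexity, $\mathrm{KL}(\hat P_T\,\|\,\mathcal N(0,I_d))\le a_T^2d\le1/d$. Girsanov's theorem and data processing give
$$\mathbb E\,\mathrm{KL}\big(\hat P_{t_0}\,\big\|\,\mathrm{Law}(Y_{t_0}\mid x_1,\dots,x_n)\big)\le\frac1d+\frac12\int_{\lambda_T}^{\lambda_0}\mathbb E\,\mathbb E_{\hat P_t}\|\bar\mu-\mu^*\|^2\,\mathrm d\lambda .$$
Since $\mu^*$ takes values in the unit ball, the integrand is at most $\min\{4,\mathbb E(\ell_t-\ell_t^*)\}$, where $\ell_t^*$ is the error of $\mu^*$. There are three kinds of levels.

- If the level is stopped by the tolerance, then $\mathbb E\ell_t\le L^{-2}/\lambda$.
- If it is trained for time $\tau$ and $\lambda\ge Ke^{8/\nu}$, then $\tau\ge d^K\ge\bar\tau_t$. Proposition 3 gives the same bound.
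- Otherwise, apply (7) with $f^\circ$ equal to the polynomial of Proposition 4 minus the skip term. For $\tau\ge d^{3N}$, this gives $\mathbb E(\ell_t-\ell_t^*)\le2L^{-2}$. The event where (6) fails contributes negligibly, since $\ell_t\le C$.

The integral is therefore at most
$$\int_0^{\lambda_0}\min\Big\{4,\frac1{L^2\lambda}\Big\}\,\mathrm d\lambda+\frac{2Ke^{8/\nu}}{L^2}=O(1/L).$$
Pinsker's inequality gives convergence in total variation.

For large $C$, we have $\lambda_0\ge Ke^{8/\nu}$, so $\mathbb E\ell_{t_0}\to0$. Under $\hat P_{t_0}$, the final denoising step thus returns a training point up to $o(\sqrt D)$. The total variation bound transfers this to the sampler. The argument is unchanged when no level is stopped. ∎

**Corollary 5.** Apply Theorem 2 with $\beta=0$.

For (i), $\bar\tau_t\ge n^{1+\eta}$ at every level. At fixed $t$, the exponent $k$ is bounded and $d/\rho=O(L)$. Proposition 3, applied with $\eta/2$ in place of $\eta$, shows that the loss tends to zero by time $n^{1+\eta/2}L^{O(1)}$.

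For (ii), let $\rho_0$ be the value of $\rho$ at $t_0$. Every level satisfies $\bar\tau_t\ge(d/\rho_0)^{L/\log\rho_0}$. This is super-polynomial when $\lambda_0\le d^{o(1)}$, and at least $d^{L/(3\log L)}$ when $\lambda_0=L^2$. The copying statement is Theorem 1(b). ∎
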